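# Probability Improvement via Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform procedures that convert a probabilistic inductive inference machine into a team of deterministic ones while consulting only the data and the machine's current conjectures, one for each outcome of the coin tosses so far. For total computable machines with success probability $p$, the smallest such team has two members if $p>\frac12$ and six members if $p=\frac12$. No finite team suffices if $0<p<\frac12$. We also determine the exact team size for every success guarantee on a finite panel of total computable machines.

## 1 Introduction

Osherson, Stob & Weinstein (1989), cited below as OSW, study uniform procedures for making scientists more competent. One of their topics is probability improvement, in which a scientist who succeeds with probability $p$ is converted into one who needs no luck. Another is improvement via hypotheses, which they offer as a model of cooperation: the improver sees the data and the theory that its colleague announces on them, and nothing more. OSW impose this restriction only on the task of enlarging a scientist's scope. We ask what probability improvement costs under it.

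Our improver is shown the data, along with the conjecture that the scientist would now make for each outcome of the coin tosses so far. It has no record of earlier conjectures. We allow a team of improvers, one of which must succeed, and ask how large the team has to be. We ask the same about a panel of $n$ scientists of whom $m$ succeed.

When earlier conjectures are available, the answers for the standard success criterion are due to Pitt (1989) and Pitt & Smith (1988), building on Smith (1982). (See also Wiehagen, Freivalds & Kinber, 1984.) The table compares their answers with ours. Scientists are total and computable.

| Guarantee | With earlier conjectures | Via hypotheses |
|---|---|---|
| $p>\frac12$ | $1$ | $2$ |
| $p=\frac12$ | $2$ | $6$ |
| $0<p<\frac12$ | $\lfloor 1/p\rfloor$ | no finite team |
| $m$ of $n$ | $\lfloor n/m\rfloor$ | $\min\{n-m+1,\ \max\{2,\ n-2m+3\}\}$ |

The number six arises as $2\times3$. Two improvers can turn a bounded but fluctuating overestimate of a correct index into a stable conjecture. Three such estimates suffice at probability $\frac12$, because the Borsuk–Ulam theorem fails on limit-computable points. Accordingly, no finite team suffices at $\frac12$ if noncomputable scientists are admitted.

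Several ingredients are borrowed. Freivalds & Wiehagen (1979) showed how to learn from a fixed upper bound on a program. The case of a single improver is close to limit standardization of programs (Freivalds, 1975; see also Gao, Jain, Stephan & Zeugmann, 2018). Section 3.3 adapts the singular coverings of Kreisel & Lacombe (1957) and the idea of Orevkov's (1963) retraction, from which Kihara (2020) derives a general collapse of effective dimension to one. Our lower bounds use a locking argument in the manner of Blum & Blum (1975), together with theorems of Erdős & Rado (1950) and Lovász (1978). We know of no earlier study of team simulation under the present restriction.

Section 2 gives the definitions and states the main results. Section 3 constructs the teams, and Section 4 proves them optimal. Rigorous, partial and noncomputable scientists are treated in Section 5.

## 2 The paradigm

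### 2.1 Preliminaries

Notation follows OSW. We fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions on $N$, with domains $W_0,W_1,\ldots$. Their $s$-step approximations are $\varphi_{i,s}$ and $W_{i,s}$. The halting problem is $K$. A real is $K$-recursive just in case it is the limit of a recursive sequence of rationals.

The class of total recursive functions is $\mathcal T$. The sequence $(0,f(0)),\ldots,(s,f(s))$ is written $f[s]$, the set of such sequences is $Seq$, and $lh$ denotes length. Two partial functions or sequences *conflict* if they assign different values to some argument.

A *scientist* is a partial recursive function from $Seq$ to $N$, and $TOT$ is the class of total scientists. An index $h$ is *right for* $f\in\mathcal T$ if $\varphi_h$ is an infinite subset of $f$. The least index right for $f$ is denoted $\iota(f)$. A function $\theta$ on $Seq$ *identifies* $f$ if $\theta(f[s])$ is defined for all $s$ and converges to an index right for $f$. This is the criterion of OSW. Except in Section 5.1, everything below also holds for the standard criterion, in which "right" means $\varphi_h=f$.

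A scientist used probabilistically receives $\sigma\alpha$, the code of $\sigma\in Seq$ together with a sequence $\alpha$ of $lh(\sigma)$ coin tosses. It identifies $f$ *with probability* $p$ if the infinite toss sequences, or *coins*, on which it succeeds have measure at least $p$. We identify coins with points of $[0,1)$ and write $\mathcal M$ for Lebesgue measure.

A *cell of level* $t$ is an interval $[i2^{-t},(i+1)2^{-t})$. A *set of level* $t$ is a union of such cells, and a set is *dyadic* if it has some level. A *table of level* $t$ is a function from $[0,1)$ to $N$ that is constant on each cell of level $t$. For total $\theta$, let $\theta^\sigma$ be the table of level $lh(\sigma)$ whose value on the cell of $\alpha$ is $\theta(\sigma\alpha)$.

### 2.2 Probabilistic scientists

(1) DEFINITION: Let $p\in(0,1]$ be given.

(a) An *aggregator* is a partial recursive function $\Omega(b,\sigma)$, where $\sigma\in Seq$ and $b$ is a table of level $lh(\sigma)$.

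(b) Aggregators $\Omega_1,\ldots,\Omega_k$ *$p$-improve* a class $\Sigma$ *via hypotheses* just in case, whenever $\theta\in\Sigma$ identifies $f\in\mathcal T$ with probability $p$, some $\lambda\sigma.\Omega_\ell(\theta^\sigma,\sigma)$ identifies $f$.

(c) The least such $k$ for $\Sigma=TOT$ is denoted $k(p)$. If there is none, $k(p)=\infty$.

(2) PROPOSITION:
$$k(p)=\begin{cases}2&\text{if }\frac12<p\le1;\\ 6&\text{if }p=\frac12;\\ \infty&\text{if }0<p<\frac12.\end{cases}$$

### 2.3 Panels

(3) DEFINITION: Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\ldots,n\}$. Then $k(\mathcal A)$ is the least $k$ for which there are partial recursive $\Omega_1,\ldots,\Omega_k:N^n\times Seq\to N$ with the following property. For all $\theta_1,\ldots,\theta_n\in TOT$, $f\in\mathcal T$ and $S\in\mathcal A$, if $\theta_i$ identifies $f$ for every $i\in S$, then some $\lambda\sigma.\Omega_\ell(\theta_1(\sigma),\ldots,\theta_n(\sigma),\sigma)$ identifies $f$.

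Here too the $\Omega_\ell$ are called aggregators. A family of sets is *intersecting* if any two of its members meet. Let $\chi(\mathcal B)$ be the least number of intersecting families that cover $\mathcal B$, with $\chi(\emptyset)=0$. Let $\mathcal A_D=\{S\in\mathcal A\mid S\cap D=\emptyset\}$.

(4) PROPOSITION: $k(\mathcal A)=\min\{\#(D)+2\chi(\mathcal A_D)\mid D\subseteq\{1,\ldots,n\}\}$.

(5) COROLLARY: If $1\le m\le n$ and $\mathcal A$ consists of all $m$-element sets, then
$$k(\mathcal A)=\min\{n-m+1,\ \max\{2,\ n-2m+3\}\}.$$

PROOF: Put $n'=n-\#(D)$. Then $\chi(\mathcal A_D)$ is $0$ for $n'<m$ and $1$ for $m\le n'<2m$. For $n'\ge2m$ it is $n'-2m+2$, by the theorem of Lovász (1978). So the minimum in (4) is attained at $n'=m-1$ or at $n'=\min\{n,2m-1\}$. ■

The corollary yields the last case of (2). A panel of $n=2^t$ members determines a probabilistic scientist who uses the first $t$ tosses to select a member, conjecturing $0$ until then. Its table is computable from the members' current conjectures. Hence $k(p)$ is at least the number in (5) for $m=\lceil pn\rceil$. For $p<\frac12$ this number tends to infinity with $t$.

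## 3 Construction of aggregators

### 3.1 Stabilizing an overestimate

Call a sequence of numbers $b_0,b_1,\ldots$ *adequate for* $f$ if it is bounded and $b_s\ge\iota(f)$ for all large $s$.

(6) LEMMA: There are total recursive $\Lambda_0,\Lambda_1:N\times Seq\to N$ such that, for every $f\in\mathcal T$ and every sequence $(b_s)$ adequate for $f$, one of $\Lambda_0(b_s,f[s])$ and $\Lambda_1(b_s,f[s])$ converges to an index right for $f$.

PROOF: Given $f$ and $b\in N$, let $C=\{i\le b\mid\varphi_i\subseteq f\}$. Let $u(b)$ be an index, computed from $C$, for the function that runs the programs in $C$ in parallel and returns the first value found. Let $w(b)\le\infty$ be the size of $\varphi_{u(b)}$. Size means cardinality, or, under the standard criterion, the length of the longest initial segment of the domain. Then $u(b)$ is right for $f$ just in case $w(b)=\infty$, and this holds for all $b\ge\iota(f)$.

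Put $t_0=0$ and $t_{j+1}=t_j+1+w(t_j)$, stopping at the first $r$ with $w(t_r)=\infty$. If $r>0$ then $t_{r-1}<\iota(f)$.

These quantities can be approximated from $\sigma$. Define $u^\sigma(b)$ from the set of $i\le b$ such that $\varphi_{i,lh(\sigma)}$ does not conflict with $\sigma$. Let $w^\sigma(b)$ be the size of $\varphi_{u^\sigma(b),lh(\sigma)}$ restricted to arguments below $lh(\sigma)$. The same recursion gives $t^\sigma_0<t^\sigma_1<\cdots$. Let $j$ be greatest with $t^\sigma_j\le b$, let $j'$ be the member of $\{j,j+1\}$ with parity $\pi$, and put $\Lambda_\pi(b,\sigma)=u^\sigma(t^\sigma_{j'})$.

As $\sigma$ runs through $f[s]$, the numbers $t^\sigma_0,\ldots,t^\sigma_r$ settle on $t_0,\ldots,t_r$, while $t^\sigma_{r+1}$ tends to infinity. So on an adequate sequence, eventually $j\in\{r-1,r\}$. If $\pi$ is the parity of $r$, then eventually $j'=r$, and $\Lambda_\pi$ converges to $u(t_r)$. ■

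### 3.2 Intersecting families

For a finite intersecting family $F$ and a table or tuple $b$, put $g_F(b)=\max_{S\in F}\min_{c\in S}b(c)$, with $g_\emptyset=0$. Since each member of $F$ meets all the others,

(7) $\min_{c\in S}b(c)\le g_F(b)\le\max_{c\in S}b(c)$ for every $S\in F$.

PROOF OF THE UPPER BOUND IN (4): Fix $D$, and cover $\mathcal A_D$ by $\chi(\mathcal A_D)$ intersecting families. For each $i\in D$, take an aggregator that repeats the conjecture of $\theta_i$. For each family $F$, take the two aggregators $\Lambda_\pi(g_F(b),\sigma)$. Suppose that the members of $S\in\mathcal A$ identify $f$. If $S$ meets $D$, an aggregator of the first kind succeeds. Otherwise $S$ lies in some $F$. The successive values of $g_F$ are then adequate by (7), and (6) applies. ■

PROOF THAT $k(p)\le2$ FOR $p>\frac12$: Use $\Lambda_\pi(g_F(b),\sigma)$, where $F$ consists of the sets of level $lh(\sigma)$ with measure above $\frac12$. Let $\theta$ identify $f$ with probability $p$. For some $r$, the coins on which $\theta$ has settled by length $r$ on a right index at most $r$ form a set $V$ of measure above $\frac12$. From length $r$ on, the cells meeting $V$ form a member of $F$ on which the table lies between $\iota(f)$ and $r$. Apply (7) and (6). ■

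### 3.3 Probability one half

(8) PROPOSITION: $k(\frac12)\le6$.

A *half* is a subset of $[0,1)$ of measure $\frac12$. Halves carry the distance $d(U,V)=\mathcal M(U\triangle V)$, under which the dyadic halves are dense. Complementation $U\mapsto U^c$ is an isometry, and $d(U,U^c)=1$.

A *list* is a finite sequence of pairs $(e,C)$ in which the numbers $e$ are distinct and each $C$ is a dyadic half. The pair $(e,C)$ contributes two open balls of radius $\rho_e=2^{-e-4}$, centered at $C$ and $C^c$. The union of the balls of a list $\kappa$ is denoted $X_\kappa$.

(9) LEMMA: To each list $\kappa$ one can assign a continuous real function $\beta_\kappa$ on halves such that:

(a) $\beta_\kappa(U^c)\equiv\beta_\kappa(U)+\frac12\pmod1$ for $U\in X_\kappa$;

(b) if $\kappa'$ extends $\kappa$, then $\beta_{\kappa'}\equiv\beta_\kappa\pmod1$ on $X_\kappa$; and

(c) for dyadic $U$, $\beta_\kappa(U)$ is a rational computable from $\kappa$ and $U$.

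PROOF: Use $0$ for the empty list. Let $\kappa'$ extend $\kappa$ by one pair. Link two balls of $\kappa'$ if the distance between their centers is at most the sum of their radii. All the radii sum to at most $\frac14$, so centers in the same connected component are at most $\frac12$ apart. Hence complementation carries each component to a different one.

Let $Y$ be the component of one new ball, and $Y^*$ that of the other. Let $\gamma>0$ be the least value of $d(C,C')-\rho-\rho'$ over unlinked balls with centers $C,C'$ and radii $\rho,\rho'$. Put
$$w(U)=\max\Big\{0,\ 1-\gamma^{-1}\min_{(C,\rho)\in Y^*}\max\{0,\,d(U,C)-\rho\}\Big\}.$$
Then $w$ is $1$ on the balls of $Y^*$ and $0$ on all other balls. Define
$$\beta_{\kappa'}(U)=(1-w(U))\,\beta_\kappa(U)+w(U)\,\big(\beta_\kappa(U^c)+\tfrac12\big).$$
Continuity and (c) are clear. Clause (b) follows from (a) for $\kappa$. Clause (a) holds on the balls of $Y$ and $Y^*$ by the formula. The remaining balls belong to $\kappa$ and are permuted by complementation, and the function is unchanged on them. ■

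PROOF OF PROPOSITION (8): Regard $W_e$ as a set of finite toss sequences. Let $Z_e$ be the set of coins with only finitely many initial segments in $W_e$. For dyadic halves $C$, the relation $\mathcal M(C-Z_e)<\rho_e/2$ is $\Sigma_2$. It says that for some $r$ and some rational $q<\rho_e/2$, the coins in $C$ with an initial segment of length at least $r$ in $W_e$ have measure at most $q$.

Using $K$, enumerate the pairs $(e,C)$ in this relation, keeping only the first pair for each $e$. Every $e$ with $\mathcal M(Z_e)\ge\frac12$ appears. By the limit lemma there is a recursive sequence of lists $\kappa_1,\kappa_2,\ldots$ such that each finite initial segment of the enumeration is extended by $\kappa_t$ for all large $t$.

For $i<3$ let $A_i$ be the open arc $(\frac i3,\frac i3+\frac12)$ of the reals modulo $1$. These arcs cover the circle. Let $F_{i,t}$ consist of the sets $S$ of level $t$ and measure at most $\frac12$ such that every half $H\supseteq S$ of level $t$ satisfies $H\in X_{\kappa_t}$ and $\beta_{\kappa_t}(H)\in A_i$. Two disjoint members of $F_{i,t}$ would extend to complementary halves, contrary to (9)a. So $F_{i,t}$ is intersecting. Our six aggregators are
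$$\Lambda_\pi\big(g_{F_{i,lh(\sigma)}}(b),\sigma\big)\qquad(i<3,\ \pi<2).$$

Let $\theta\in TOT$ identify $f$ with probability $\frac12$. Let $W_e$ consist of the toss sequences at which $\theta$, reading $f$, either changes its conjecture or conjectures a number below $\iota(f)$. Then $Z_e$ is the set of coins on which $\theta$ converges to a number at least $\iota(f)$. So $\mathcal M(Z_e)\ge\frac12$, and some $(e,C)$ is enumerated. Let $\kappa$ be the enumeration up to and including this pair.

Choose a half $U$ with $C\cap Z_e\subseteq U\subseteq Z_e$. Then $d(U,C)=2\mathcal M(C-U)<\rho_e$. By continuity there are $i<3$ and $\eta>0$ such that every half $H$ with $d(H,U)<\eta$ satisfies $H\in X_\kappa$ and $\beta_\kappa(H)\in A_i$. By (9)b the same holds with $\kappa_t$ in place of $\kappa$, for all large $t$.

Choose $r$ and $V\subseteq U$ such that $\frac12-\frac\eta4<\mathcal M(V)<\frac12$ and, on each coin in $V$, $\theta$ has settled by length $r$ on a number at most $r$. For all large $t$ there is a set $S$ of level $t$, each of whose cells meets $V$, with $\mathcal M(S)\le\frac12$ and $\mathcal M(V-S)<\frac\eta4$. Every half $H\supseteq S$ has $d(H,U)=2\mathcal M(U-H)<\eta$, so $S\in F_{i,t}$. On $S$ the table lies between $\iota(f)$ and $r$. Apply (7) and (6). ■

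## 4 Limits on aggregation

### 4.1 Functions with adjustable least index

The next lemma lets a $K$-recursive procedure disqualify a conjecture after discovering that an aggregator converges to it. The proof is a finite injury construction with the usual restraints for lowness.

(10) LEMMA: For each $e\in N$ there are a total function $f_e$ and numbers $a(e,0),a(e,1),\ldots$ such that:

(a) the function $a$ and the set $\{(e,q)\mid(\exists s)\,f_e[s]\in W_q\}$ are $K$-recursive; and

(b) if $W^K_e=\{h\mid h<\mu\}$ with $\mu\in N$, then $\varphi_{a(e,j)}=f_e$ for all $j\ge\mu$, and no $h<\mu$ is an index for an infinite subset of $f_e$.

PROOF: Choose a recursive relation $R$ such that $j\notin W^K_e$ just in case $R(e,j,s)$ holds for infinitely many $s$. Fix $e$. Stage $s$ begins with a sequence $\tau$ of length $s$. Each $j$ has a current program, so far defined exactly on the arguments below some $n_j$, where it agrees with $\tau$. Initially $n_j=0$. Indices for these programs are supplied by the $s$-$m$-$n$ theorem.

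*Stage $s$:* Call $h\le s$ *attackable at* $x<s$ if:

- $\varphi_{h,s}(x)$ is defined, and $\varphi_{h,s}$ does not conflict with $\tau$;
- $x\ge h$, and $x\ge n_j$ for all $j\le h$; and
- for each $q\le h$ such that $\tau$ has an initial segment in $W_{q,s}$, $x$ is at least the length of the shortest one.

If some $h$ is attackable, attack the least such $h$ at its least $x$. That is, change $\tau(x)$ to a number different from all defined $\varphi_{i,s}(x)$ with $i\le s$, and give every $j>h$ a new program with $n_j=0$. In any case, append the value $0$ to $\tau$. Finally, for each $j\le s$ with $R(e,j,s)$, extend the current program of $j$ to all of $\tau$.

A conflict between $\varphi_{h,s}$ and $\tau$, with $h\le s$, is never removed. So each $h$ is attacked at most once. It follows that each $\tau(x)$ reaches a limit $f_e(x)$, and that each $j$ has a last program $a(e,j)$, which $K$ can find.

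Suppose that $\tau$ has an initial segment in $W_{q,s}$ at some stage after all attacks on numbers below $q$. Then it has one at all later stages, and the shortest one settles on an initial segment of $f_e$. Conversely, an initial segment of $f_e$ in $W_q$ is eventually an initial segment of $\tau$ in $W_{q,s}$. The limit lemma now gives (a).

Assume the hypothesis of (b). For $j\ge\mu$, the last program of $j$ is extended infinitely often, so it computes $f_e$. For $h<\mu$, the lower bounds imposed on $x$ remain bounded. If $\varphi_h$ were an infinite subset of $f_e$, then $h$ would be attackable at all large stages. It would therefore be attacked, producing a conflict with $f_e$. ■

### 4.2 Verdicts

Fix aggregators $\Omega_1,\ldots,\Omega_k$ that satisfy either Definition (1), for $p$ and $TOT$, or Definition (3), for $\mathcal A$. We treat the two cases together.

In the first case, a *quorum* is a set of measure at least $p$. A *profile* is a partial function from $[0,1)$ to $N$ that is constant or undefined on each piece of a finite partition into intervals with $K$-recursive endpoints. It is *dyadic* if the endpoints are.

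In the second case, we replace $[0,1)$ by $\{1,\ldots,n\}$ with the uniform measure. The cells of every level are the points, and the quorums are the members of $\mathcal A$. Every partial function to $N$ counts as a dyadic profile.

For measurable partial functions $y,x$, let $\delta(y,x)$ be the measure of the set of points in the domain of $y$ at which $x$ is undefined or differs from $y$. This satisfies the triangle inequality. Given $e$, write $f$ for $f_e$ and $a(j)$ for $a(e,j)$.

(11) DEFINITION: Let $y$ be a dyadic profile and $\varepsilon$ a positive rational.

(a) $(\ell,y,\varepsilon,h)$ is a *claim* just in case, for all large $s$ and all tables $b$ of level $s+1$ with $\delta(a\circ y,b)<\varepsilon$, $\Omega_\ell(b,f[s])$ is $h$ or undefined. The claim is *firm* if "or undefined" can be omitted.

(b) The claim *belongs to* $\ell$ and has *value* $h$. It *covers* $x$ just in case $\delta(y,x)<\varepsilon$.

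A claim that covers $x$ covers every extension of $x$. By (10)a the claims are $K$-r.e., uniformly in $e$.

Say that two claims *clash* if they belong to the same $\ell$, have different values, and cover a common table $z$. A firm claim clashes with no claim, as is seen by taking $b=a\circ z$. Using $K$, enumerate the claims and discard any that clashes with one already retained. The retained claims are called *verdicts*. Every firm claim is a verdict. Since total measurable functions can be approximated by tables,

(12) verdicts of $\ell$ that cover the same measurable partial function have the same value.

For a table $z$, let $v_\ell(z)$ be the value of the verdicts of $\ell$ that cover $z$, if there are any. Call the verdicts *$\mu$-complete* if every profile whose domain is a quorum and whose values are at least $\mu$ is covered by a verdict of value at least $\mu$.

(13) LEMMA: If $W^K_e=\{h\mid h<\mu\}$, then the verdicts are $\mu$-complete.

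PROOF: By (10)b, $f\in\mathcal T$. Let $x$ be a profile of the stated kind. Approximating its endpoints gives a recursive sequence of dyadic profiles $x_s$, of level $s+1$, such that $\delta(x,x_s)$ and $\delta(x_s,x)$ tend to $0$, and $x_s(c)$ is eventually $x(c)$ for almost every $c$ in the domain of $x$. (For panels, take $x_s=x$.)

Call $(s,b)$ *$r$-close* if $s\ge r$, $b$ is a table of level $s+1$, and $\delta(a\circ x_s,b)<2^{-r}$. Call $\ell$ *steady* if, for some $r$, $\Omega_\ell(b,f[s])$ is defined and constant on the $r$-close pairs. An unsteady $\ell$ is of one of two types:

(i) for every $r$, it is undefined on some $r$-close pair; or

(ii) for all large $r$, it takes different values on two $r$-close pairs with different $s$.

(If it is defined on all $r$-close pairs and differs on two with the same $s$, compare them with a third pair.)

For each $\ell$ of type (i), select one pair on which it is undefined, using distinct $s$. This is finite information. Then visit the $\ell$ of type (ii), if any, cyclically forever. At each visit, take $r$ above the thresholds in (ii) and above every $s$ used so far, search for two pairs as in (ii), and select them. Put $b_s=b$ if $(s,b)$ is selected. Otherwise let $b_s$ be $a\circ x_s$ extended by zeros.

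The sequence $(b_s)$ is recursive, and $\sum_s\delta(a\circ x_s,b_s)<\infty$. By the Borel–Cantelli lemma, for almost every $c$ in the domain of $x$, $b_s(c)$ converges to $a(x(c))$, which is a program for $f$. So the total scientist or panel that displays $b_s$ on all data of length $s+1$ succeeds on a quorum when reading $f$.

Some aggregator must therefore identify $f$ from these tables, and by construction it is a steady one. Let $\ell$ be this aggregator, with witness $r$ and constant value $h$. Since $(s,b_s)$ is $r$-close for all large $s$, $h$ is right for $f$. Thus $h\ge\mu$.

Put $\varepsilon=2^{-r-1}$. Choose $t$ such that $\delta(x_t,x)<\varepsilon$, and $\delta(x_s,x_t)<\varepsilon$ for all large $s$. Then $(\ell,x_t,\varepsilon,h)$ is a firm claim covering $x$. ■

A *campaign* is a procedure, $K$-recursive uniformly in $e$, that starts with $\mu=0$, performs searches, and raises $\mu$ between them. By the recursion theorem relative to $K$, there is an $e$ for which $W^K_e$ is the set of numbers below some value taken by $\mu$. We always run a campaign with such an $e$. If a search never ends, then $\mu$ never changes again, so (13) gives the following rule.

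(14) In proving that a search of a campaign ends, we may assume that the verdicts are $\mu$-complete for the current $\mu$.

If $\mu$ tends to infinity, $f$ need not be recursive, but (12) still holds.

### 4.3 Limits for panels

Fix a level, let $n$ be the number of its cells, and identify its tables with members of $N^n$.

(15) DEFINITION: A *split above* $\mu$ consists of a table $z$ with $\min z>\mu$, a partition of $\{1,\ldots,k\}$ into possibly empty sets $B,E,L$, and a cell $i(\ell)$ for each $\ell\in B$. Writing $D=\{i(\ell)\mid\ell\in B\}$, and $z^-$ for the restriction of $z$ to the cells outside $D$, we require:

(a) for each $\ell\in B$ there is a table $z^\ell$, obtained by increasing $z$ on $i(\ell)$ alone, such that $v_\ell(z)$ and $v_\ell(z^\ell)$ are defined and distinct; and

(b) each $\ell\in E$ has a verdict of value below $\min z$ that covers $z^-$.

The split is *full* if every verdict covering $z^-$ belongs to a member of $E$.

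Informally, the members of $B$ are bound to particular cells. The members of $E$ succeed early, before $\mu$ is raised to $\min z$, and those of $L$ must take over later. Being a split is a $K$-r.e. condition. Our searches will not test for fullness.

(16) LEMMA:

(a) In any split, a verdict of value at least $\min z$ that covers $z^-$ belongs to a member of $L$.

(b) There is a full split above every $\mu$.

PROOF: A verdict covering $z^-$ cannot belong to $\ell\in B$, since it covers both $z$ and $z^\ell$. If its value is at least $\min z$, then (12) excludes $E$. This proves (a).

For (b) we use the theorem of Erdős & Rado (1950). It states that for any function $v$ on the increasing $n$-tuples from an infinite subset of $N$, there are an infinite subset $H$ and a set $I$ of coordinates such that, for increasing tuples from $H$, $v(z)=v(z')$ just in case $z$ and $z'$ agree on $I$.

Apply it to $v_1,\ldots,v_k$ in turn, counting "undefined" as a value, to obtain one set $H$ and sets $I_1,\ldots,I_k$. Let $B=\{\ell\mid I_\ell\ne\emptyset\}$. After deleting finitely many elements of $H$, each $v_\ell$ with $\ell\in B$ is defined on all increasing tuples from $H$. We may also suppose that $\min H$ exceeds $\mu$ and the constant value of each other $v_\ell$ that is defined there.

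Let $z$ consist of the first, third, fifth, … elements of $H$. For $\ell\in B$ choose $i(\ell)\in I_\ell$, and obtain $z^\ell$ by moving that coordinate to the next element of $H$. Let $E$ consist of those $\ell$ having a verdict that covers $z^-$. As in (a), $E$ is disjoint from $B$. So such a verdict has value $v_\ell(z)<\min z$. Put the remaining $\ell$ in $L$. ■

Call a quorum *free* if it is a union of cells outside $D$. A *round* consists of two searches.

*Search 1:* Find a split above $\mu$ such that, for each free quorum $S$, the restriction $z|S$ is covered by a verdict of value at least $\mu$ belonging to a member of $E$. Then raise $\mu$ to $\min z$.

*Search 2:* For each free quorum $S$, find a verdict of value at least $\mu$ that covers $z|S$ and belongs to a member of $L$.

Search 1 ends by (14) and (16)b. Search 2 ends by (14) and (16)a.

PROOF OF THE LOWER BOUND IN (4): Run the campaign that performs rounds forever, so that $\mu$ tends to infinity. Let $F_\ell$ consist of those $S\in\mathcal A$ such that the verdicts of $\ell$ covering profiles with domain $S$ have unbounded values.

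Each $F_\ell$ is intersecting. For suppose that $S,S'\in F_\ell$ are disjoint, and fix a verdict of $\ell$ covering some $x'$ with domain $S'$. If another verdict of $\ell$ covers some $x$ with domain $S$, then both cover $x\cup x'$. By (12) they have the same value, contrary to $S\in F_\ell$.

There are finitely many pairs $(\ell,S)$ with $S\in\mathcal A-F_\ell$. Consider a round that starts with $\mu$ above the bounds for all of them. By Search 1, the $F_\ell$ with $\ell\in E$ cover $\mathcal A_D$. By Search 2, so do those with $\ell\in L$. Hence
$$k=\#(B)+\#(E)+\#(L)\ge\#(D)+2\chi(\mathcal A_D).\qquad■$$

### 4.4 Limits for one aggregator

We return to probabilistic scientists.

(17) PROPOSITION: $k(p)\ge2$ for all $p\in(0,1]$.

Two lemmas are needed. The first is the familiar effective intermediate value argument.

(18) LEMMA: Let $X,Y$ be disjoint open subsets of $[0,1]$ with $0\in X$ and $1\in Y$. Suppose that the dyadic rationals in each form a $K$-r.e. set. Then some $K$-recursive real in $[0,1]$ lies in neither.

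PROOF: Otherwise we can bisect $K$-recursively forever, keeping the left endpoint in $X$ and the right endpoint in $Y$. The limit is $K$-recursive and lies in the closure of both sets, hence in neither set. ■

(19) LEMMA: Let $z,z'$ be tables with $v_\ell(z)$ and $v_\ell(z')$ defined and distinct. Let $z_t$ agree with $z'$ on $[0,t)$ and with $z$ on $[t,1)$. Then for some $K$-recursive $t$, no verdict of $\ell$ covers $z_t$.

PROOF: Let $X$ consist of those $t$ for which $z_t$ is covered by a verdict of $\ell$ with value $v_\ell(z)$. Define $Y$ likewise from the verdicts of $\ell$ with other values. These sets are open, and they are disjoint by (12). Apply (18). ■

PROOF OF PROPOSITION (17): Suppose $k=1$, and write $\bar j$ for the table with constant value $j$. Run the campaign that searches for $j$ with $v_1(\bar j)<j$, sets $\mu=j$, and stops. To see that the search ends, assume $0$-completeness. Then every total profile is covered, so by (19) the number $v_1(\bar j)$ is independent of $j$, and any large $j$ will do. Once the campaign has stopped, (13) gives $v_1(\bar j)\ge j$, a contradiction. ■

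### 4.5 Limits at probability one half

(20) PROPOSITION: $k(\frac12)\ge6$.

Let $p=\frac12$. The *reach* of a verdict $(\ell,y,\varepsilon,h)$ is the open set of halves $U$ with $\mathcal M(\mathrm{dom}(y)-U)<\varepsilon$. If a verdict covers a profile whose domain is a half $U$, then $U$ is in its reach. Moreover,

(21) if the reaches of two verdicts of $\ell$ contain $U$ and $U^c$ respectively, then the verdicts have the same value.

Indeed, if their profiles are $y$ and $y'$, both cover $(y|U)\cup(y'|U^c)$, and (12) applies.

Let $O_\ell$ be the union of the reaches of all verdicts of $\ell$. For a set $P$ of halves, put $P^*=\{U^c\mid U\in P\}$. Call a pair $\{\ell,\ell'\}$ *tangled* if $P=O_\ell\cup O^*_{\ell'}$ meets $P^*$. Since both sets are open, tangling is witnessed by a dyadic half, and is therefore $K$-r.e.

(22) LEMMA: Let the verdicts be $\mu$-complete, and let $z$ be a total profile with values at least $\mu$. Suppose that every verdict of value at least $\mu$ covering $z$ belongs to $\ell$ or $\ell'$. Then $\{\ell,\ell'\}$ is tangled.

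PROOF: For $t\in[0,1]$ put $U_t=[\frac t2,\frac{t+1}2)$. If $t$ is $K$-recursive, some verdict of value at least $\mu$ covers $z|U_t$, and hence covers $z$. So $U_t\in O_\ell\cup O_{\ell'}\subseteq P\cup P^*$. Since $U_1=U_0^c$, one of $U_0,U_1$ is in $P$ and the other in $P^*$. By (18), the sets $\{t\mid U_t\in P\}$ and $\{t\mid U_t\in P^*\}$ cannot be disjoint. ■

PROOF OF PROPOSITION (20): Suppose that $k=5$, repeating aggregators if there are fewer. Run the campaign that performs one round at each level $t=4,5,\ldots$, with two additional demands.

- Search 1 accepts a split with $B=\emptyset$ and $\#(E)=2$ only after confirming that $E$ is tangled.
- If $\#(B)\le1$ and $\#(L)=2$, Search 2 must also confirm that $L$ is tangled.

We check, using (14), that the searches still end. For Search 1 take a full split. If $B=\emptyset$ then $z^-=z$, so (22) meets the new demand. For Search 2 with $B=\emptyset$, use (16)a and (22).

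For Search 2 with $B=\{\ell\}$, apply (19) to $z$ and $z^\ell$. This gives a total profile that extends $z^-$, has values at least $\mu=\min z$, and is covered by no verdict of $\ell$. By (12) and (15)b, any verdict of a member of $E$ that covers it has value below $\mu$. So (22) shows that $L$ is tangled.

Thus there are infinitely many rounds. Fix a partition $B,E,L$ that occurs in infinitely many of them, and let $A$ be either $E$ or $L$. At a high level $t$, any given dyadic half can be turned into a free half by exchanging at most five cells of measure $2^{-t}$. The verdicts found in those rounds therefore show:

(23) every nonempty open set of halves meets the reaches of verdicts that belong to members of $A$ and have arbitrarily large values.

It follows that $\bigcap_{\ell\in A}O_\ell=\emptyset$. Otherwise choose one verdict for each $\ell\in A$ so that their reaches $R_\ell$ have a common point. By (21), the nonempty open set $\bigcap_{\ell\in A}R^*_\ell$ violates (23). Since (23) also makes some $O_\ell$ with $\ell\in A$ nonempty, $\#(A)\ge2$.

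Next suppose that $A=\{\ell,\ell'\}$. We have just seen that $O_\ell\cap O_{\ell'}=\emptyset$. If $O_\ell$ met $O^*_\ell$, then $O_\ell\cap R^*$ would be nonempty for the reach $R$ of some verdict of $\ell$. No reach of $\ell'$ meets this open set, and by (21) the verdicts of $\ell$ whose reaches meet it all have one value. This contradicts (23). So $O_\ell\cap O^*_\ell=\emptyset$, and likewise $O_{\ell'}\cap O^*_{\ell'}=\emptyset$. These three disjointness relations say that $A$ is not tangled.

But $\#(E)\ge2$, $\#(L)\ge2$ and $k=5$. So either $\#(L)=2$ and $\#(B)\le1$, or else $\#(E)=2$ and $B=\emptyset$. In the first case the campaign confirmed that $L$ is tangled, and in the second that $E$ is. This is a contradiction. ■

The proof of Proposition (2) is now complete.

## 5 Related topics

### 5.1 Rigorous scientists

OSW's class $PRIG$ consists of the total $\theta$ such that $\varphi_{\theta(\sigma\alpha)}$ always contains a pair not occurring in $\sigma$. They show that one unrestricted operator $p$-improves $PRIG$ for every $p>0$. Much of this advantage survives our restriction. Here we use their success criterion.

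(24) PROPOSITION: For $0<p<1$, the least number of aggregators that $p$-improve $PRIG$ via hypotheses is two.

PROOF: Let $b_s$ be the least entry $i$ of the table at $f[s]$ such that $\varphi_{i,s}$ does not conflict with $f[s]$, or $0$ if there is none. If $\theta$ succeeds on some coin, $(b_s)$ is bounded. For $i<\iota(f)$, either $\varphi_i$ conflicts with $f$, or it is a finite subset of $f$ and rigor eventually excludes $i$ from the table. So $(b_s)$ is adequate, and (6) supplies two aggregators.

Suppose that one aggregator $\Omega$ suffices, and choose $t$ with $1-2^{-t}\ge p$. Given $f\in\mathcal T$, consider tables $b$ of level $t$ whose entries are all programs for $f$. Some member of $PRIG$ displays $b$ from length $t$ on, so $\Omega(b,f[s])$ converges to an index right for $f$. If $b$ and $b'$ differ on one cell, a member of $PRIG$ that alternates between them identifies $f$ with probability $p$. So the two limits agree. Changing one cell at a time, we see that all these tables give the same limit $h_f$.

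Now take $f=f_e$. Run the campaign that searches for $h<j$ such that $\Omega(\overline{a(j)},f[s])$ is $h$ or undefined for all large $s$, sets $\mu=j$, and stops. The condition is $K$-r.e. by (10)a. If the search never ended, every $a(j)$ would be a program for $f$, and $h=h_f$ with any larger $j$ would be found. So it ends. Then $a(j)$ is a program for $f$, whence $h=h_f$ is right for $f$. Since $h<\mu$, this contradicts (10)b. ■

### 5.2 Partial scientists

Proposition 57 of OSW asserts that for $p>\frac12$ some recursive operator $J$ $p$-improves all scientists. That is, $J(\theta)$ identifies whatever $\theta$ identifies with probability $p$. They deduce it from their Proposition 51, which concerns total scientists. The preceding argument shows that for $p<1$ the assumption of totality must be retained.

(25) PROPOSITION: For $0<p<1$, no recursive operator $p$-improves all partial recursive scientists.

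PROOF: Suppose that $J$ does. With $t$, $f$ and $b$ as above, let $\theta_b$ conjecture $0$ below length $t$ and display $b$ thereafter. If $b$ and $b'$ differ on one cell, then $\theta_b\cap\theta_{b'}$ identifies $f$ with probability $p$. Recursive operators are monotone, so $J(\theta_b)$ and $J(\theta_{b'})$ both extend $J(\theta_b\cap\theta_{b'})$. They therefore have the same limit on $f$. Repeat the last paragraph of the proof of (24), with $J(\theta_b)(\sigma)$ in place of $\Omega(b,\sigma)$. ■

### 5.3 Noncomputable scientists

The six aggregators of Section 3.3 never see the scientist's program. Nevertheless, they depend on its having one.

(26) PROPOSITION: No finite set of aggregators $\frac12$-improves via hypotheses the class of all total functions from $Seq$ to $N$.

PROOF: Suppose that $k$ aggregators do. Then (13) holds for profiles with arbitrary real endpoints, since the sequence $(b_s)$ no longer needs to be recursive.

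Let $Q$ be the $k$-sphere $\{u\in\mathbb R^{k+1}\mid\sum_j|u_j|=\frac12\}$. For $u\in Q$, cut $[0,\frac12)$ into consecutive intervals of lengths $|u_j|$. Let $U_u$ be the union of the intervals with $u_j>0$ and the translates by $\frac12$ of those with $u_j<0$. Then $u\mapsto U_u$ is a computable Lipschitz map into the halves, and $U_{-u}=U_u^c$.

Run the campaign that repeatedly finds finitely many verdicts of value at least $\mu$ whose reaches together contain every $U_u$, and then adds $1$ to $\mu$. Such a cover can be confirmed on a sufficiently fine finite net. Each search ends by (14) and compactness.

Hence for each $u$, some $\ell$ has verdicts of unbounded value whose reaches contain $U_u$. By (21), the sets $Y_\ell=\{u\mid U_u\in O_\ell-O^*_\ell\}$ cover $Q$. The open set $\{u\mid U_u\in O_\ell\}$ contains $Y_\ell$ and misses $-Y_\ell$. So the open sets
$$\{u\mid\mathrm{dist}(u,Y_\ell)<\mathrm{dist}(u,-Y_\ell)\}\qquad(Y_\ell\ne\emptyset)$$
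also cover $Q$, and none contains an antipodal pair. This contradicts the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem: among any $k+1$ open sets covering the $k$-sphere, one contains an antipodal pair (see Matoušek, 2003, Section 2.1). ■

## 6 Concluding remarks

Our aggregators consult no earlier conjectures, whereas the simulations of Pitt and of Pitt & Smith may consult all of them. Between these lies an improver that may ask, on each datum, for the conjectures made on a bounded number of earlier data sequences of its own choosing. We do not know whether this lowers any of the numbers in Propositions (2) and (4).
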